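\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.13\paperwidth]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\partial}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{\bfseries\Large Large deviations of isotropic Brownian motions over complex fields\\ and the May--Wigner critical exponent under periodic driving}
\author{Claude}
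\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the eigenvalues of the isotropic Brownian motion on $\mathrm{GL}(N,\mathbb C)$, started from the identity, at a fixed time $t>0$ and for any ellipticity parameter $\tau\in(-1,1)$. They are the Floquet multipliers of a May--Wigner system whose couplings are repeated with period $t$. We prove that their empirical measure obeys a large deviation principle with speed $N^2$. The rate function is a Coulomb energy plus a variational term that depends only on the arguments of the eigenvalues, and it has a unique zero. We deduce the exponential rate of the probability that the periodic system is stable. As the relaxation rate increases to its critical value, this rate vanishes with exponent $7/2$, and we find the amplitude in closed form. The proof reverses a heat flow in the eigenangles of the unitary heat kernel.
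\end{abstract}

\section{Introduction}

Matrix-valued diffusions have been a tool of random matrix theory since Dyson's work~\cite{Dyson}. When the noise is multiplicative, they also describe how small perturbations grow in a fluctuating environment~\cite{LeJan,Newman}. Ipsen and Schomerus~\cite{IS} used this to carry May's stability analysis~\cite{May} from fixed points to trajectories. They solved the model over complex fields at the level of singular values, located the stability threshold, and asked for a description of the transition, including its critical exponents. See~\cite{Ipsen} for a nonlinear version and~\cite{Ahn} for the fluctuations of the largest singular values.

In this work we study the eigenvalues of the same evolution matrix. They decide stability when the couplings are periodic in time, as they are along a closed orbit. We determine the probability of every macroscopic deviation of the spectrum, and use it to find the critical exponent of the transition in this periodic setting.

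Let us first fix the model. Take independent Hermitian Brownian motions $H,H'$ with $dH_{ij}\,dH_{kl}=\delta_{il}\delta_{jk}\,dt/N$, and consider the Stratonovich equation
\begin{equation}\label{model}
d\Pi=dZ\circ\Pi,\qquad Z=\sqrt{\tfrac{1+\tau}2}\,H+i\sqrt{\tfrac{1-\tau}2}\,H',\qquad \Pi(0)=\mathbf I .
\end{equation}
With a relaxation rate $\mu$, the evolution matrix is $e^{-\mu t}\Pi(t)$. This is the complex model of~\cite{IS} with $\sigma^2=1/N$. Throughout, $t>0$ and $\tau\in(-1,1)$ are fixed, and
\[
a=\tfrac12(1+\tau)t,\qquad b=\tfrac12(1-\tau)t,\qquad a+b=t .
\]
We write the eigenvalues of $\Pi(t)$ as $e^{w_j}$, with $w_j=x_j+i\theta_j$ on the cylinder $\cC=\mathbb C/2\pi i\Z$. We call the $w_j$ Floquet exponents and put $L_N=N^{-1}\sum_j\delta_{w_j}$. If the noise on $[0,t]$ is repeated periodically, the system is stable exactly when $\max_jx_j<\mu t$.

The typical behaviour of $L_N$ has a long history~\cite{Biane1,Biane2,GJJN}. The candidate limit, a Brown measure, was computed by Driver, Hall and Kemp~\cite{DHK} and by Hall and Ho~\cite{HH}. Convergence was conjectured by Biane and proved only recently by Brailovskaya, Cook, Kemp and Parraud~\cite{BCKP}, who also allow general initial conditions and complex $\tau$. To our knowledge, no large deviation principle has been established. The classical results for non-normal matrices~\cite{BZ,HP} rely on the eigenvalues forming a Coulomb gas, whereas here there is an additional many-body factor.

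To state the results we need some notation. For a probability measure $m$ on $\cC$, let $\nu_m$ be the law of $\theta$ under $m$, and set
\[
\Sigma(m)=\iint\log\Big|2\sinh\frac{w-w'}2\Big|\,dm\,dm,\qquad
I_0(m)=-\Sigma(m)+\frac1{2a}\int x^2dm+\frac a6 ,
\]
with $I_0=\infty$ if the second moment is infinite.

A \emph{profile} is a non-decreasing function $X:\R\to\R$ with $X(u+1)=X(u)+2\pi$. The profiles form a convex set $\cX$, which we equip with the norm $\|\cdot\|$ of $L^2(0,1)$. Closed sets of profiles with bounded mean are compact. We call $X$ \emph{smooth} if it is $C^\infty$ with $X'>0$. We call it a \emph{lift} of a measure $\nu$ on the circle if $X(u)$ mod $2\pi$ has law $\nu$ for uniform $u\in(0,1)$. The lifts of $\nu$ are the translates $X(\cdot+h)$ of any one of them. We write $\Sigma(X)=\int_0^1\!\int_0^1\log|2\sin\frac{X(u)-X(v)}2|\,du\,dv$. This functional is concave and upper semicontinuous on $\cX$.

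For smooth profiles $Y,X$ define
\begin{align}
\cS(Y,X)&=\min\ \frac12\int_0^t\!\!\int_0^1\Big[(\p_sX_s)^2+\frac{\pi^2}{3(\p_uX_s)^2}\Big]du\,ds,\label{action}\\
\cK(Y,X)&=\cS(Y,X)+\tfrac12\Sigma(Y)+\tfrac12\Sigma(X)-\frac t{24},\notag
\end{align}
where the minimum is over smooth paths $(X_s)$ of smooth profiles from $Y$ to $X$. We show in section~\ref{sec:unitary} that the minimum exists and that $\cK$ extends continuously to $\cX\times\cX$. We abbreviate $\cK(X)=\cK(2\pi\lfloor\cdot\rfloor,X)$.

Finally, let $\cH\rho(\omega)=\frac12\,\mathrm{p.v.}\!\int_{-\pi}^\pi\cot\frac{\omega-\omega'}2\,\rho(\omega')\,d\omega'$. To a probability density $\rho\in L^2$ on the circle we attach the map $\theta_\rho(\omega)=\omega-2a\cH\rho(\omega)$ and the probability measure
\begin{equation}\label{mrho}
m_\rho=\text{image of }\frac{dx\,d\omega}{4\pi a}\text{ on }\{|x|\le2\pi a\rho(\omega)\}\text{ under }(x,\omega)\mapsto x+i\theta_\rho(\omega).
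\end{equation}
We denote by $\rho_*$ the density of the free unitary Brownian motion at time $t$~\cite{Biane1}.

\begin{theorem}\label{thm:ldp}
Fix $t>0$ and $\tau\in(-1,1)$. As $N\to\infty$, the measures $L_N$ satisfy a large deviation principle in the weak topology, with speed $N^2$ and good rate function
\begin{equation}\label{rate}
I(m)=I_0(m)+J(\nu_m),\qquad
J(\nu)=\min_{\Theta\text{ lift of }\nu}\ \max_{X\in\cX}\Big\{\cK(X)-\frac{\|X-\Theta\|^2}{2a}\Big\}.
\end{equation}
The functional $J$ is continuous, and $I$ vanishes only at $m_*:=m_{\rho_*}$.
\end{theorem}

In particular, $L_N$ lies outside any given neighbourhood of $m_*$ with probability at most $e^{-cN^2}$. For the process~\eqref{model} this strengthens the convergence theorem of~\cite{BCKP}, which we do not use. Comparing with that theorem shows that $m_*$ is the Brown measure of~\cite{DHK,HH} in logarithmic coordinates.

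\begin{theorem}\label{thm:stab}
Fix $t>0$ and $\tau\in(-1,1)$. For every real $\mu$,
\[
\Psi(\mu):=-\lim_{N\to\infty}\frac1{N^2}\log\mathbb P\big(\max_jx_j<\mu t\big)=\min\big\{I(m):m(x\le\mu t)=1\big\}.
\]
Let $q>0$ solve $q\tanh(q/2)=t/2$, and put
\[
\mu_c=\frac{(1+\tau)q}{t},\qquad A=1+\frac q{\sinh q},\qquad \gamma=\frac{1+\tau}A-\tau,\qquad \kappa=\frac{(1+\tau)q}{2A^3\sinh^2(q/2)} .
\]
Then $\Psi(\mu)=0$ if and only if $\mu\ge\mu_c$, and
\begin{equation}\label{crit}
\Psi(\mu)\sim\frac{4}{105\pi a^2\gamma}\sqrt{\frac2\kappa}\;\big[t(\mu_c-\mu)\big]^{7/2}\qquad\text{as }\mu\uparrow\mu_c .
\end{equation}
\end{theorem}

The threshold $\mu_c=\frac{1+\tau}2\coth\frac q2$ behaves like the elliptic-law value $(1+\tau)/\sqrt t$ for short periods. For long periods it decreases to the Lyapunov threshold $(1+\tau)/2$ of~\cite{IS}. The exponent $7/2$ differs from the exponent $3$ found for symmetric couplings~\cite{MS} and for the spectral radius of the Ginibre ensemble~\cite{CMV}. The reason is that the constraint meets the limiting spectrum at a single point. The related half-plane constraint for the Ginibre ensemble was studied in~\cite{ASZ}.

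Several ingredients have antecedents. The action~\eqref{action} is due to Matytsin~\cite{Matytsin}, and its periodic form appears in two-dimensional gauge theory~\cite{GM}. It was justified on the line by Guionnet and Zeitouni~\cite{GZ}, following the bounds of~\cite{CDG}, which also treat the unitary group. We give a direct proof of the version we need. Obtaining a rate function from the differentiability of a matrix integral is in the spirit of Belinschi, Guionnet and Huang~\cite{BGH}.

The paper is arranged as follows. Section~\ref{sec:kernel} writes the law of the Floquet exponents in terms of heat kernels and collects their properties. Section~\ref{sec:unitary} finds the large-$N$ limit of the unitary heat kernel. Section~\ref{sec:reverse} contains the central step, the reversal of a heat flow, and proves the large deviation principle. Section~\ref{sec:transition} identifies the minimiser and proves Theorem~\ref{thm:stab}. We close with open problems, and derive the joint density in the appendix.

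\section{Heat kernels for the Floquet exponents}\label{sec:kernel}

For $\omega\in\R^N$ we write $\bar\omega$ for the mean of the coordinates and $|\omega|$ for the Euclidean norm. We let $g_v$ be the centred Gaussian density on $\R^N$ with covariance $v\mathbf I$, and put $\alpha=a/N$. Constants $C$ may depend on $t$, $\tau$ and a bound $R$ on the means of the vectors involved, but not on $N$.

We work on the covering group $\{(U,s)\in\mathrm U(N)\times\R:\det U=e^{is}\}\cong\mathrm{SU}(N)\times\R$, with the Haar measure that locally agrees with the Haar probability measure of $\mathrm U(N)$. A vector $\omega\in\R^N$ stands for the element $e^{i\omega}=(\operatorname{diag}(e^{i\omega_j}),\sum_j\omega_j)$. Split the Hilbert--Schmidt Laplacian as $\Delta_\perp+\Delta_T$, where $\Delta_T$ differentiates along right multiplication by $e^{i\omega}$. The two parts commute, because their sum is the Casimir operator.

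For $c>0$, let $F_c$ be the time-one density of the diffusion with generator $(t\Delta_\perp+c\Delta_T)/2N$ started from the identity. It is smooth and positive. The function $K=K_t:=F_t$ is the ordinary heat kernel. Since the two parts commute,
\begin{equation}\label{conv}
F_c(g)=\int F_{c'}(ge^{i\xi})\,g_{(c-c')/N}(\xi)\,d\xi\qquad(0<c'<c).
\end{equation}
We write $F_c(\omega)$ for $F_c(e^{i\omega})$, so that in particular $K=g_\alpha*F_b$ on $\R^N$.

These functions of $\omega$ are invariant under the group $W$ generated by the reflections in the hyperplanes $\omega_i-\omega_j\in2\pi\Z$. The central variable $s$ is an independent Gaussian, so
\begin{equation}\label{centre}
F_c(\omega)=e^{-N^2\bar\omega^2/2c}F_c(\omega-\bar\omega).
\end{equation}

\begin{proposition}\label{prop:density}
The Floquet exponents, in random order, have density $p^0_N(w)\Phi(\theta)$ on $\cC^N$, where
\[
p^0_N(w)=\frac{e^{-a(N^2-1)/6}}{N!\,(2\pi)^N}\,g_\alpha(x)\prod_{i<j}\Big|2\sinh\frac{w_i-w_j}2\Big|^2,\qquad
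\Phi(\theta)=\sum_{k\in\Z}F_b(\theta+2\pi ke_1).
\]
\end{proposition}

The proof is in the appendix. The factor $p^0_N$ is a Coulomb gas, so the problem is to find the asymptotics of $F_b$. This function is obtained from $K$ by running the heat equation on $\R^N$ \emph{backwards}.

Let us recall the standard description of $K$~\cite{Dyson,HW}. Conjugacy classes are labelled by the closure of the alcove $\cA=\{\omega_1<\dots<\omega_N<\omega_1+2\pi\}$, which is a fundamental domain for $W$. Put $D(\omega)=\prod_{i<j}2\sin\frac{\omega_j-\omega_i}2$. The class of the unitary Brownian motion performs the Dyson diffusion
\begin{equation}\label{dyson}
d\omega=N^{-1/2}dB+N^{-1}\nabla\log D(\omega)\,ds\qquad\text{in }\cA .
\end{equation}
Its transition density is $(2\pi)^{-N}D(\omega)^2k(\omega',\omega)$, where
\begin{equation}\label{doob}
k(\omega',\omega)=\int_{\mathrm U(N)}K(Ve^{-i\omega'}V^{-1}e^{i\omega})\,dV=(2\pi)^Ne^{(N^2-1)t/24}\,\frac{P_t(\omega',\omega)}{D(\omega')D(\omega)} .
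\end{equation}
Here $P_t$ is the Dirichlet heat kernel of $\Delta/2N$ in $\cA$. The function $k$ is symmetric, and $k(0,\cdot)=K$.

\begin{lemma}\label{lem:reg}
Let $F=F_c$ and $\omega'=0$, or let $F=k(\omega',\cdot)$ and $c=t$. Put $\xi(\omega)=\frac cN\nabla\log F(\omega)$. Then:
\begin{enumerate}
\item[(i)] $\log F(\omega)+N|\omega|^2/2c$ is convex on $\R^N$;
\item[(ii)] for each $\omega$, the map $\omega_j+2\pi n\mapsto\omega_j+\xi_j+2\pi n$, where $j\le N$ and $n\in\Z$, is well defined and non-decreasing;
\item[(iii)] $\bar\xi=\bar\omega'-\bar\omega$, and $|\xi_i-\xi_j|\le2\pi$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{conv}, $F(\omega)e^{N|\omega|^2/2(c-c')}$ is the Laplace transform of a positive function, hence log-convex. Letting $c'\to0$ gives (i).

The map $y(\omega)=\omega+\xi(\omega)$ is therefore monotone, and it commutes with $W$. Comparing $\omega$ with its reflection in the hyperplane $\omega_i-\omega_j=2\pi n$ gives $(y_i-y_j-2\pi n)(\omega_i-\omega_j-2\pi n)\ge0$. The first factor vanishes whenever the second does. This is (ii).

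Thus $y_i-y_j$ and $\omega_i-\omega_j$ lie in a common interval $[2\pi n,2\pi n+2\pi]$, which bounds $\xi_i-\xi_j$. The value of $\bar\xi$ follows from~\eqref{centre}.
\end{proof}

To $\omega\in\bar\cA$ we attach the profile that equals $\omega_j$ on $[\frac{j-1}N,\frac jN)$. By (iii), the functions $N^{-2}\log F_c$ and $N^{-2}\log k$ are Lipschitz in the profiles, uniformly in $N$, as long as the means stay bounded. We refer to this as \emph{equicontinuity}.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] The function $D(\omega)K(\omega)e^{N|\omega|^2/2t}$ is log-concave on $\cA$.
\item[(ii)] Let $\xi=\frac tN\nabla\log K(\omega)$, and let $d_{ij}\in[-\pi,\pi]$ represent $\omega_i-\omega_j$ mod $2\pi$. If $|\bar\omega|\le R$ and $0<\delta\le1$, then
\[
\sum_{i,j:\,|d_{ij}|\le\delta}|\xi_i-\xi_j|\le C\delta N^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $P_t(\omega',\omega)/g_{t/N}(\omega-\omega')$ is the probability that $(1-r)\omega'+r\omega+\sqrt{t/N}\,\beta(r)$ stays in $\cA$ for $0\le r\le1$, where $\beta$ is a standard Brownian bridge. Because $\cA$ is convex, this probability is log-concave in $\omega$, by Pr\'ekopa's theorem~\cite{Prekopa}, and non-increasing in $t$. Letting $\omega'\to0$ in~\eqref{doob} gives (i), and also
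\[
\p_t\log K_t(\omega)\le\frac{N^2}{24}+\frac{N|\omega|^2}{2t^2}\le CN^2\qquad(\omega\in\cA,\ |\bar\omega|\le R).
\]
On the other hand, the heat equation for $K$ reads
\[
\p_t\log K=\frac1{2N}\big(\Delta\log K+|\nabla\log K|^2\big)+\frac1{2t}\sum_{i<j}(\xi_i-\xi_j)\cot\frac{d_{ij}}2 ,
\]
and $\Delta\log K\ge-N^2/t$ by Lemma~\ref{lem:reg}(i). The last sum is therefore at most $CN^2$.

By Lemma~\ref{lem:reg}(ii), $\xi_i-\xi_j+d_{ij}$ has the sign of $d_{ij}$. Since $0\le d\cot(d/2)\le2$ for $|d|\le\pi$, we obtain
\[
\sum_{i<j}|\xi_i-\xi_j+d_{ij}|\,\Big|\cot\frac{d_{ij}}2\Big|\le CN^2 .
\]
This gives (ii) on $\cA$. It extends to $\R^N$ by $W$-invariance and continuity.
\end{proof}

\section{Solving the unitary problem in high dimension}\label{sec:unitary}

\begin{proposition}\label{prop:unitary}
The functional $\cK$ extends continuously to $\cX\times\cX$. If the profiles of $\omega',\omega\in\bar\cA$ converge to $Y,X$, then $N^{-2}\log k(\omega',\omega)\to-\cK(Y,X)$.
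\end{proposition}

We use two elementary facts about $D$. If the profile of $\omega$ tends to $X$, then $\limsup N^{-2}\log D(\omega)^2\le\Sigma(X)$, as one sees by truncating the logarithm. If $X$ is smooth and $X^N_j=X(j/N)$, then $N^{-2}\log D^2\to\Sigma(X)$ uniformly on the cube of side $N^{-2}$ centred at $X^N$.

We also use, for a smooth probability density $\rho$, the identity
\begin{equation}\label{tricomi}
\int\rho\,(\cH\rho)^2=\frac{\pi^2}3\int\rho^3-\frac1{12}.
\end{equation}
To see it, let $G_\rho(\zeta)=\frac12\int\cot\frac{\zeta-\omega}2\rho(\omega)\,d\omega$ for $\Im\zeta>0$. This function has boundary values $\cH\rho-i\pi\rho$ and tends to $-i/2$ at $i\infty$. Now take the imaginary part of $\int_{-\pi}^\pi G_\rho^3=2\pi(-i/2)^3$.

\begin{proof}[Proof of Proposition~\ref{prop:unitary}]
Smooth profiles are dense. By equicontinuity, it suffices to treat $\omega'=Y^N$ and $\omega=X^N$ with $Y,X$ smooth.

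\emph{The minimising path.} Choose $0<c_1<c_2$ with $c_1\le Y',X'\le c_2$. Replace $\pi^2/6p^2$ in the Lagrangian by a smooth function $L(p)$ that agrees with it on $[c_1,c_2]$ and has $L''$ bounded above and below by positive constants. The modified Dirichlet problem for the $u$-periodic function $X_s(u)-2\pi u$ is uniformly convex. It has a minimiser that is smooth up to the boundary~\cite{GT}.

The derivative $p=\p_uX_s$ solves $\p_s^2p+\p_u(L''(p)\p_up)=0$, so $c_1\le p\le c_2$ by the maximum principle. Hence the path solves the Euler--Lagrange equation of~\eqref{action}, and it is a minimiser by convexity.

Define the density $\rho_s$ and the velocity $v_s$ by $\rho_s(X_s)=1/\p_uX_s$ and $v_s(X_s)=\p_sX_s$. The equation becomes $\p_sv+v\p_\omega v=\pi^2\rho\,\p_\omega\rho$. So there is a function $\phi_s(\omega)$ on $[0,t]\times\R$ with
\begin{equation}\label{HJ}
\p_\omega\phi=v,\qquad \p_s\phi+\tfrac12v^2=\tfrac12\pi^2\rho^2 .
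\end{equation}

\emph{Upper bound.} Let $h_s$ solve $\p_sh=\Delta h/2N$ in $\cA$ with Dirichlet conditions, where $h_0$ is the indicator of the cube of side $N^{-2}$ at $Y^N$. Put $\psi_s=h_s\exp(N\sum_j\phi_s(\omega_j))$. Integration by parts and~\eqref{HJ} give
\begin{equation}\label{energy}
\frac12\frac d{ds}\int_\cA\psi^2=-\frac1{2N}\int_\cA|\nabla\psi|^2+\frac{N\pi^2}2\int_\cA\sum_j\rho_s(\omega_j)^2\psi^2 .
\end{equation}

We bound the right-hand side by local exclusion, as in~\cite{DL}. Cut $\R$ into intervals of length $\ell$, with $2\pi/\ell$ an integer, and cut $\cA$ according to the interval occupied by each coordinate. Modulo $2\pi$, each piece is a product of simplices, one for each arc of the circle. The function $\psi$ vanishes on the faces where two particles meet. For an arc holding $n$ particles, extend $\psi$ antisymmetrically to the cube and expand it in Neumann eigenfunctions. The corresponding part of $\int|\nabla\psi|^2$ is then at least
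\[
\frac{\pi^2}{\ell^2}\sum_{0\le j<n}j^2\int\psi^2\ge\frac{\pi^2(n-1)_+^3}{3\ell^2}\int\psi^2 .
\]
If $\hat\rho$ is the maximum of $\rho_s$ on the arc, then for every $n$
\[
\frac{N\pi^2}2\hat\rho^2n-\frac{\pi^2(n-1)_+^3}{6N\ell^2}\le N^2\ell\,\frac{\pi^2\hat\rho^3}3+O(N).
\]
Sum over the arcs, let $N\to\infty$ and then $\ell\to0$. We obtain
\[
\log\|\psi_t\|_2\le\log\|\psi_0\|_2+N^2\,\frac{\pi^2}3\int_0^t\!\!\int\rho_s^3\,d\omega\,ds+o(N^2).
\]

Now integrate $h_t$ over the cube of side $N^{-2}$ at $X^N$ and apply the Cauchy--Schwarz inequality. By~\eqref{doob} and equicontinuity, $\log P_t$ varies by $o(N^2)$ on the two cubes. Moreover,~\eqref{HJ} gives
\[
\int_0^1\big[\phi_t(X)-\phi_0(Y)\big]du=\frac12\int_0^t\!\!\int(\rho v^2+\pi^2\rho^3)\,d\omega\,ds .
\]
It follows that $\limsup N^{-2}\log P_t(Y^N,X^N)\le-\frac12\iint(\rho v^2+\frac{\pi^2}3\rho^3)=-\cS(Y,X)$. By~\eqref{doob}, this is the required upper bound.

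\emph{Lower bound.} Start~\eqref{dyson} from $Y^N$ and add the smooth periodic drift $f_s(\omega_j)$, where $f=v-\cH\rho$. We claim that
\[
N^{-1}\p_j\log D(X_s^N)=\cH\rho_s(X_s(j/N))+O(1/N).
\]
Indeed, the left-hand side is a Riemann sum, and subtracting a multiple of $\cot\pi(u-u')$ from its summand leaves a smooth periodic function.

Thus $X^N_s$ solves the noiseless tilted equation up to $O(1/N)$ in each coordinate. As $\log D$ is concave on $\cA$, It\^o's formula and Gronwall's inequality give $\E|\omega(s)-X_s^N|^2\le C$ under the tilted law.

By Girsanov's theorem, the relative entropy of the tilted law is $N^2(\mathcal E+o(1))$, where $\mathcal E=\frac12\iint\rho f^2$. Using~\eqref{tricomi} and $\frac d{ds}\Sigma(X_s)=2\int\rho v\cH\rho$, we find
\[
\mathcal E=\cS(Y,X)+\tfrac12\Sigma(Y)-\tfrac12\Sigma(X)-\frac t{24}=\cK(Y,X)-\Sigma(X).
\]
Hence the original diffusion ends with a profile within $\epsilon$ of $X$ with probability at least $e^{-N^2(\mathcal E+o(1))}$. By equicontinuity and the upper bound on $D$, this probability is at most $k(Y^N,X^N)e^{N^2(\Sigma(X)+r)}$, where $r\to0$ as $N\to\infty$ and then $\epsilon\to0$. Therefore $\liminf N^{-2}\log k(Y^N,X^N)\ge-\cK(Y,X)$.
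\end{proof}

\section{Reversing the heat flow}\label{sec:reverse}

On the exponential scale, the relation $K=g_\alpha*F_b$ determines only a concave envelope of $\log F_b(\theta)-|\theta|^2/2\alpha$. We must show that the function does not drop below this envelope. This amounts to concentration of the probability measures
\[
\pi_\omega(d\theta)=\frac{g_\alpha(\theta-\omega)F_b(\theta)}{K(\omega)}\,d\theta ,
\]
and it is needed for \emph{every} $\omega$, including configurations with macroscopic clusters. The two parts of Lemma~\ref{lem:K} control the slowly and the rapidly varying directions, respectively.

\begin{lemma}\label{lem:conc}
For all $R,\epsilon>0$, we have $\pi_\omega(\|\theta-\E\theta\|_1>\epsilon N)\to0$ uniformly in $|\bar\omega|\le R$.
\end{lemma}

\begin{proof}
Put $\eta=\theta-\omega$ and $\xi=\frac tN\nabla\log K$. Then
\begin{equation}\label{mgf}
\Lambda(h):=\log\E e^{h\cdot\eta/\alpha}=\log\frac{K(\omega+h)}{K(\omega)}+\frac{|h|^2}{2\alpha}.
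\end{equation}
In particular, $\E\eta=\frac at\xi(\omega)$ and $\operatorname{Cov}\eta=\alpha\mathbf I+\alpha^2\nabla^2\log K(\omega)$.

Fix a small $\delta$ with $2\pi/\delta$ an integer. Let $(\chi_r)$ be the partition of unity on the circle by piecewise linear hat functions with mesh $\delta$. Set $n_r=\sum_i\chi_r(\omega_i)$ and
\[
M_{ij}=\sum_{r:\,n_r>0}\frac{\chi_r(\omega_i)\chi_r(\omega_j)}{n_r}.
\]
The matrix $M$ is symmetric and stochastic. We treat $M\eta$ and $(1-M)\eta$ separately.

\emph{Slow directions.} Let $z_i=\chi_r(\omega_i)$. Lemma~\ref{lem:K}(i) gives
\[
z\cdot\nabla^2\log K(\omega)z\le\sum_{i<j}\frac{(z_i-z_j)^2}{4\sin^2((\omega_i-\omega_j)/2)}\le\frac{CN^2}{\delta^2}
\]
on $\cA$. The final bound extends to all $\omega$ by $W$-invariance and continuity. Thus $\operatorname{Var}(z\cdot\eta)\le C\delta^{-2}$. For any vector $y$ we have $\|My\|_1\le\sum_r|\sum_j\chi_r(\omega_j)y_j|$, and so
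\begin{equation}\label{slow}
\E\|M(\eta-\E\eta)\|_1\le C\delta^{-2}.
\end{equation}

\emph{Fast directions.} We claim that $\xi'=\xi(\omega+h)$ satisfies
\begin{equation}\label{fast}
\|(1-M)\xi'\|_1\le C\sqrt\delta\,N\qquad\text{whenever }\|h\|_\infty\le2\delta .
\end{equation}
The left-hand side is at most $\sum_rn_r^{-1}\sum_{i,j}\chi_r(\omega_i)\chi_r(\omega_j)|\xi'_i-\xi'_j|$. The indices that contribute to the $r$th term have $\omega_i+h_i$ in an arc of length $6\delta$. By Lemma~\ref{lem:K}(ii), the terms with $n_r\ge\sqrt\delta N$ therefore add up to at most $C\delta N^2/(\sqrt\delta N)$.

Each remaining term is at most $\sqrt\delta N$ times the oscillation of $\xi'_i$ over the indices in its arc. The arcs have bounded overlap. By the monotonicity in Lemma~\ref{lem:reg}(ii), the oscillations add up to at most $C$. This proves~\eqref{fast}.

For $\sigma\in\{\pm1\}^N$ take $h=\delta(1-M)\sigma$, so that $\|h\|_\infty\le2\delta$. Convexity of $\Lambda$, together with~\eqref{mgf} and~\eqref{fast}, gives
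\[
\Lambda(h)\le h\cdot\nabla\Lambda(h)=\frac1\alpha\Big(|h|^2+\frac{a\delta}t\,\sigma\cdot(1-M)\xi(\omega+h)\Big)\le\frac{C\delta^{3/2}N}\alpha .
\]
Chebyshev's inequality and a union bound over $\sigma$ now yield
\[
\pi_\omega\big(\|(1-M)\eta\|_1>(C+1)\sqrt\delta N\big)\le2^Ne^{-\delta^{3/2}N^2/a}\to0 .
\]
Also $\|(1-M)\E\eta\|_1\le C\sqrt\delta N$, by~\eqref{fast} with $h=0$. Combining these bounds with~\eqref{slow} and taking $\delta$ small proves the lemma.
\end{proof}

\begin{proposition}\label{prop:reverse}
Uniformly over $\theta\in\bar\cA$ with $|\bar\theta|\le R$,
\[
\log F_b(\theta)=\min_{\omega\in\bar\cA}\Big\{\log K(\omega)+\frac{|\omega-\theta|^2}{2\alpha}\Big\}+o(N^2).
\]
\end{proposition}

\begin{proof}
Since $a<t$, Lemma~\ref{lem:reg}(i) shows that the expression in braces is strongly convex on $\R^N$. Let $\omega$ be its unique minimiser. It lies in $\bar\cA$, since otherwise reflection in a wall separating it from $\cA$ would give a second minimiser.

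The critical point equation is $\theta=\omega+\frac at\xi(\omega)$, which says that $\pi_\omega$ has mean $\theta$. Lemma~\ref{lem:reg}(iii) gives $\bar\omega=t\bar\theta/b$ and $\|\omega-\theta\|_\infty\le C$.

Restrict the integral $K(\omega)=\int g_\alpha(\theta'-\omega)F_b(\theta')\,d\theta'$ to the cube of side $1/N$ at $\theta$. By equicontinuity,
\[
\log K(\omega)\ge\log F_b(\theta)-\frac{|\omega-\theta|^2}{2\alpha}-O(N\log N).
\]

Conversely, by Lemma~\ref{lem:conc}, at least half of the integral comes from $\|\theta'-\theta\|_1\le\epsilon N$ when $N$ is large. On this set, $F_b(\theta')\le F_b(\theta)e^{C\epsilon N^2}$ and
\[
g_\alpha(\theta'-\omega)\le g_\alpha(\theta'-\theta)\,e^{-|\omega-\theta|^2/2\alpha+C\epsilon N^2}.
\]
Hence $K(\omega)\le2F_b(\theta)e^{-|\omega-\theta|^2/2\alpha+2C\epsilon N^2}$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the large deviation principle]
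Suppose that the profile of $\theta\in\bar\cA$ converges to $\Theta$. The minimisers in Proposition~\ref{prop:reverse} have bounded mean, so their profiles lie in a compact set. With Proposition~\ref{prop:unitary} we obtain
\[
-N^{-2}\log F_b(\theta)\to\max_{X\in\cX}\big\{\cK(X)-\|X-\Theta\|^2/2a\big\}.
\]

The point $\theta+2\pi ke_1$ is $W$-equivalent to the point of $\bar\cA$ whose profile is that of $\theta$ translated by $k/N$. By~\eqref{centre}, only terms with $|k|\le CN$ matter in the sum defining $\Phi$. Therefore $N^{-2}\log\Phi(\theta)\to-J(\nu)$ along every sequence of configurations whose empirical measures converge to $\nu$. The probability measures on the circle form a compact space. It follows that $J$ is continuous and that the convergence is uniform.

It remains to quote the standard result for Coulomb gases~\cite{BZ,HP}, which holds on general state spaces~\cite{GZel}. Let $\cC'$ be the cylinder or a half cylinder $\{x\le x_0\}$. Then $I_0$ has compact level sets, and for every bounded continuous functional $\mathcal F$ of probability measures on $\cC'$,
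\begin{equation}\label{laplace}
\frac1{N^2}\log\int_{\cC'^N}e^{-N^2\mathcal F(L_N)}p^0_N(w)\,dw\to-\min_{m(\cC')=1}\{\mathcal F(m)+I_0(m)\}.
\end{equation}
By Proposition~\ref{prop:density}, replacing $p_N^0$ by the true density replaces $\mathcal F(m)$ by $\mathcal F(m)+J(\nu_m)$. For $\cC'=\cC$ this is the Laplace principle with good rate function $I$, which is equivalent to the large deviation principle. For a half cylinder and $\mathcal F=0$ it is the first assertion of Theorem~\ref{thm:stab}.
\end{proof}

\section{The stability-instability transition}\label{sec:transition}

For a difference $\sigma$ of two probability measures with finite $I_0$, write $U_\sigma=\int\log|2\sinh\frac{\cdot-w'}2|\,d\sigma(w')$ and $\cD(\sigma)=-\int U_\sigma\,d\sigma$. Since $\Delta U_\sigma=2\pi\sigma$, we have $\cD(\sigma)=\frac1{2\pi}\|\nabla U_\sigma\|_2^2$. Consequently
\begin{equation}\label{thomson}
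\frac{2\pi(\int f\,d\sigma)^2}{\|\nabla f\|_2^2}\le\cD(\sigma)\le\frac{\|E\|_2^2}{2\pi}
\end{equation}
for every compactly supported Lipschitz function $f\neq0$ and every compactly supported field $E$ with $\operatorname{div}E=2\pi\sigma$.

\subsection{A lower bound for the rate function}

We first minimise $I_0$ at fixed angular marginal.

\begin{lemma}\label{lem:fermi}
Let $\Theta$ be a smooth profile. The functional $\Sigma(X)-\|X-\Theta\|^2/2a$ has a unique maximiser $X$, which is smooth. The density $\rho$ that it lifts satisfies $\theta_\rho\circ X=\Theta$. If $\Theta$ lifts $\nu_m$ and $I_0(m)<\infty$, then
\[
I_0(m)\ge\cD(m-m_\rho)-\Sigma(X)+\frac{\|X-\Theta\|^2}{2a}.
\]
\end{lemma}

\begin{proof}
Existence and uniqueness follow from compactness and strict concavity. The integrand of $\Sigma$ is a concave function of $X(u)-X(v)$, so $\Sigma(X_1\wedge X_2)+\Sigma(X_1\vee X_2)\ge\Sigma(X_1)+\Sigma(X_2)$. Together with uniqueness, this shows that the map $\Theta\mapsto X$ preserves order.

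The map also commutes with translations of $u$ and with the addition of constants. Hence the bounds $c_1h\le\Theta(\cdot+h)-\Theta\le c_2h$ pass to $X$, and $\rho$ is bounded above and below. Varying $X$ by smooth periodic functions of $X$ gives
\[
2a\cH\rho(\omega)=\omega-\Theta(X^{-1}(\omega)).
\]
The right-hand side is Lipschitz, so $\rho$ is H\"older continuous. Iterating shows that $\rho$ is smooth. In particular, $\theta_\rho'>0$.

Next we find the potential $U$ of $m_\rho$. Let $T(\zeta)=\zeta-2aG_\rho(\zeta)$. By the maximum principle, $\Re T'>0$ in the closed upper half plane. So $T$ maps the half plane conformally onto the region above the curve $\theta+ix=\theta_\rho(\omega)+2\pi ia\rho(\omega)$. For $x\ge0$ define a field by
\[
E_\theta-iE_x=
\begin{cases}
G_\rho(T^{-1}(\theta+ix))&\text{above the curve},\\[2pt]
(\theta_\rho^{-1}(\theta)-\theta-ix)/2a&\text{below it},
\end{cases}
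\]
and extend it by reflection in $x=0$. This field is continuous and curl-free, its divergence is $2\pi m_\rho$, and $(E_\theta,E_x)\to(0,\pm\frac12)$ as $x\to\pm\infty$. By Liouville's theorem, $E=\nabla U$.

It follows that $x/2a-\p_xU$ vanishes on the support of $m_\rho$ and equals $\Im T^{-1}/2a>0$ above the curve. Thus, on each line of constant $\theta$, the function $x^2/2a-2U$ attains its minimum on the whole section of the support. Since $m$ and $m_\rho$ have the same angular marginal,
\[
I_0(m)-I_0(m_\rho)=\cD(m-m_\rho)+\int\Big(\frac{x^2}{2a}-2U\Big)d(m-m_\rho)\ge\cD(m-m_\rho).
\]

To compute $I_0(m_\rho)$, keep $\rho$ fixed and decrease the parameter $a$ to zero, which preserves $\theta'_\rho>0$. The points of $m_\rho$ are $x=ap$, $\theta=\omega-2a\cH\rho(\omega)$, where $(p,\omega)$ has law $dp\,d\omega/4\pi$ on $\{|p|\le2\pi\rho(\omega)\}$. On the support, $\p_xU=p/2$ and $\p_\theta U=\cH\rho$. Hence, by~\eqref{tricomi},
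\[
\frac d{da}I_0(m_\rho)=4\int\rho(\cH\rho)^2-\frac{2\pi^2}3\int\rho^3+\frac16=2\int\rho(\cH\rho)^2 .
\]
As $a\to0$ we have $I_0(m_\rho)\to-\Sigma(X)$. Finally, $2a\int\rho(\cH\rho)^2=\|X-\Theta\|^2/2a$.
\end{proof}

Put $\cU=\cK-\Sigma$. Suppose that $I(m)<\infty$ and that $\nu_m$ has a smooth positive density. Choose the lift $\Theta$ that attains the minimum in~\eqref{rate}, and insert the profile $X$ of Lemma~\ref{lem:fermi} into the maximum. This gives
\begin{equation}\label{key}
I(m)\ge\cD(m-m_\rho)+\cU(X).
\end{equation}
The smoothness assumption costs nothing. Convolving $m$ in $\theta$ with a narrow heat kernel does not increase the convex functional $I_0$. It changes $J$ by an arbitrarily small amount, and it preserves any constraint on $x$.

Let $X_*$ be the lift of $\rho_*$ with mean zero. Since $\rho_*$ is even, $X_*$ is its quantile function on $(-\pi,\pi)$.

\begin{lemma}\label{lem:U}
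Let $X$ be a smooth profile, and put $d=X(u)-X(v)$ and $d_*=X_*(u)-X_*(v)$. Then
\[
\cU(X)\ge\frac{\|X-X_*\|^2}{4t}+2\iint_{0<v<u<1}\log\frac{d+d_*}{2\sqrt{dd_*}}\,du\,dv .
\]
\end{lemma}

\begin{proof}
The function $(2\pi)^{-N}D^2K$ is a probability density on $\cA$. Integrating it over the cube at $X^N$ shows that $\cU\ge0$ on smooth profiles. By Lemma~\ref{lem:K}(i) and Proposition~\ref{prop:unitary}, the functional $\cK(X)-\frac12\Sigma(X)-\|X\|^2/2t$ is convex on smooth profiles.

Both statements extend to all profiles with $\Sigma>-\infty$ by Gaussian smoothing in $u$. Indeed, smoothing is linear, and $\Sigma$ converges under it by concavity and upper semicontinuity.

Under the density above, the empirical measure converges to $\rho_*$~\cite{Biane1} and $\bar\omega\to0$. So the profile converges to $X_*$ in probability, and the upper bound on $D$ forces $\cU(X_*)=0$. With $X_{1/2}=(X+X_*)/2$, the inequality $\cU(X_{1/2})\ge0$ and the convexity statement give
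\[
\cU(X)\ge\frac{\|X-X_*\|^2}{4t}+\Sigma(X_{1/2})-\tfrac12\Sigma(X)-\tfrac12\Sigma(X_*).
\]
To finish, use that $\log(\sin(d/2)/d)$ is concave on $(0,2\pi)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:ldp}]
A good rate function has a zero. Let $m$ be any zero, and let $m_n\to m$ be smoothings with $I(m_n)\to0$. By~\eqref{key} and Lemma~\ref{lem:U}, the associated densities $\rho_n$ converge weakly to $\rho_*$, and $\cD(m_n-m_{\rho_n})\to0$.

The periodic functions $\cH\rho_n$ have mean zero and derivative at most $1/2a$, so they have uniformly bounded variation. They therefore converge in $L^2$, necessarily to $\cH\rho_*$. Hence $\rho_n\to\rho_*$ in $L^2$, and $m_{\rho_n}\to m_*$. The first inequality in~\eqref{thomson} now gives $m=m_*$.
\end{proof}

The argument also shows that $\theta_*:=\theta_{\rho_*}$ is non-decreasing.

\subsection{The critical exponent}

We recall Biane's description of $\rho_*$~\cite{Biane2}, in additive coordinates. One has $G_{\rho_*}(\zeta)=(\zeta-z(\zeta))/t$. Here $z$ is analytic in the upper half plane, continuous up to the real line, satisfies $\Im z\ge\Im\zeta$, and solves
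\[
\zeta=z+\frac t2\cot\frac z2 .
\]
Thus $2\pi a\rho_*(\omega)=(1+\tau)\Im z(\omega)$ and $\theta_*(\omega)=(1+\tau)\Re z(\omega)-\tau\omega$.

If $z(\omega)=p+iy$ with $y>0$, then $y(\cosh y-\cos p)=\frac t2\sinh y$. Hence $y\le q$, with equality only for $\omega\in2\pi\Z$. At $z(0)=iq$ we have $d\zeta/dz=A$ and $d^2\zeta/dz^2=iq/(2\sinh^2(q/2))$. So $z$ is analytic near $0$, and
\begin{equation}\label{tip}
2\pi a\rho_*(\omega)=\mu_ct-\tfrac12\kappa\omega^2+O(\omega^4),\qquad \theta_*(\omega)=\gamma\omega+O(\omega^3).
\end{equation}
Note that $\gamma>0$, because $A<2$.

The largest value of $x$ on the support of $m_*$ is $\mu_ct$. Since $m_*$ is the only zero of $I$, we conclude that $\Psi(\mu)=0$ exactly when $\mu\ge\mu_c$. It remains to prove~\eqref{crit}. Put $\delta=t(\mu_c-\mu)$, $x_0=\mu t$ and
\[
V=\int\big(\delta-\tfrac12\kappa\omega^2\big)_+^3\,d\omega=\frac{32}{35}\sqrt{\frac2\kappa}\,\delta^{7/2}.
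\]
Then~\eqref{crit} states that $\Psi\sim V/(24\pi a^2\gamma)$ as $\delta\downarrow0$.

\begin{proof}[Upper bound on $\Psi$]
Let $m$ be the image of $m_*$ under $x\mapsto\min(x,x_0)$. It has the same angular marginal as $m_*$, so $J$ is unchanged.

Near the point $w=\mu_ct$, the measure $m_*$ has the positive density $\varrho(\theta)=1/(4\pi a\theta_*'(\omega))$ on its support, where $\theta=\theta_*(\omega)$. It minimises $I_0$ at fixed angular marginal. Therefore, in this part of the support, $x^2/2a$ minus twice the potential of $m_*$ does not depend on $x$. It follows that $I(m)=\cD(m-m_*)$.

In~\eqref{thomson} take $E_\theta=0$ and $E_x=2\pi\varrho(\theta)(2\pi a\rho_*(\omega)-x)$ on the cap $x_0<x<2\pi a\rho_*(\omega)$, with $E=0$ elsewhere. Using~\eqref{tip},
\[
\Psi\le\frac{2\pi}3\int\varrho^2\,(2\pi a\rho_*-x_0)_+^3\,d\theta=(1+o(1))\,\frac V{24\pi a^2\gamma}.\qedhere
\]
\end{proof}

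For the lower bound we must rule out that the system saves energy by rearranging the angles.

\begin{proof}[Lower bound on $\Psi$]
Take $m$ supported in $\{x\le x_0\}$, with smooth positive angular density and $I(m)\le\Psi+\delta^4\le C\delta^{7/2}$. Let $X$ and $\rho$ be as in~\eqref{key}, and put $e=X-X_*$. Lemma~\ref{lem:U} gives $\|e\|\le C\delta^{7/4}$. We need two consequences.

\emph{Pointwise estimates.} Let $\ell=\delta^{7/12}$, which is $o(\sqrt\delta)$. We claim that, for $\omega$ in a fixed neighbourhood of $0$,
\begin{equation}\label{pointwise}
\rho(\omega)\le\rho_*(\omega)+C\ell,\qquad |\theta_\rho(\omega)-\theta_*(\omega)|\le C\ell .
\end{equation}
At height $\ell$ we have $|G_\rho-G_{\rho_*}|\le C\ell^{-2}\|e\|\le C\ell$. Moreover $\Re G_\rho'\le1/2a$ in the upper half plane, so $\pi\rho(\omega)\le-\Im G_\rho(\omega+i\ell)+\ell/2a$. As $G_{\rho_*}$ is analytic near $0$, the first bound follows.

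For the second, let $\chi$ be a smooth probability bump of width $\ell$. Since $\cH$ is antisymmetric,
\[
\Big|\int\chi\,(\theta_\rho-\theta_*)\Big|=2a\Big|\int(\cH\chi)(\rho-\rho_*)\Big|\le C\ell^{-2}\|e\|\le C\ell .
\]
Place the bump immediately to the left and to the right of $\omega$. The monotonicity of $\theta_\rho$ and the smoothness of $\theta_*$ near $0$ then give the claim.

\emph{An averaged estimate.} Fix $\epsilon\in(0,1)$ and put $d_\epsilon(\omega)=((1-\epsilon)\delta-\frac12\kappa\omega^2)_+$ on $[-\pi,\pi]$, extended periodically. We claim that
\begin{equation}\label{averaged}
\int d_\epsilon^2\,(\rho-\rho_*)\,d\omega=O(\delta^{15/4}).
\end{equation}
The function $\phi=d_\epsilon^2$ satisfies $|\phi'|\le C\delta^{3/2}$ and $|\phi''|\le C\delta$. The integral in~\eqref{averaged} therefore equals $\int_0^1\phi'(X_*)e\,du+O(\delta^{9/2})$.

The function $\phi'(X_*)$ is supported in an interval $B$ centred at $u=1/2$, of length comparable to $\sqrt\delta$. Let $B'$ be the translate of $B$ by twice its length. Since $X$ is monotone and $X_*$ is Lipschitz near $1/2$, the bound on $\|e\|$ implies $|e|\le C\delta^{7/6}$ on $B\cup B'$.

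On $B'\times B$ the differences $d$ and $d_*$ of Lemma~\ref{lem:U} are thus comparable to $\sqrt\delta$. The integrand in that lemma is non-negative everywhere, and on this set it is at least a constant times $(e(u)-e(v))^2/\delta$. Hence $\int_B(e-\bar e)^2\le C\delta^4$, where $\bar e$ is the average of $e$ over $B'$.

By symmetry, $\int_0^1\phi'(X_*)\,du=0$, so we may replace $e$ by $e-\bar e$. The Cauchy--Schwarz inequality then gives the bound $C\delta^{3/2}\delta^{1/4}\delta^2$, which proves~\eqref{averaged}.

\emph{The test function.} Let $f_0(y,d)=\int_0^{y_+}(d-s)_+\,ds$, which is non-decreasing in both variables. Choose a Lipschitz cutoff $0\le\chi_0\le1$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $|\theta|\le\pi$ put
\[
f(x,\theta)=\chi_0\Big(\frac{x-x_0}{\sqrt\delta}\Big)\,f_0\Big(x-x_0,\Big(\delta-\frac{\kappa\theta^2}{2\gamma^2}\Big)_+\Big).
\]
Then $f\ge0$ and $\int f\,dm=0$. The $\theta$-derivative and the derivative of the cutoff contribute $O(\delta^{3/2})$ to $\nabla f$, on a set of area $O(\delta)$. Hence
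\begin{equation}\label{gradf}
\|\nabla f\|_2^2=\tfrac13\gamma V+O(\delta^4).
\end{equation}

Let $\delta$ be small and let $\omega$ lie in the support of $d_\epsilon$. By~\eqref{tip} and~\eqref{pointwise}, the height $y(\omega)=2\pi a\rho(\omega)-x_0$ is at most $\sqrt\delta$. For the same reason, $f(x,\theta_\rho(\omega))\ge f_0(x-x_0,d_\epsilon(\omega))$ for $x-x_0\le\sqrt\delta$.

The function $y\mapsto\int_{-\infty}^yf_0(s,d)\,ds$ is convex, with value $d^3/3$ and slope $d^2/2$ at $y=d$. Also $2\pi a\rho_*-x_0\ge d_\epsilon$ on the support of $d_\epsilon$, by~\eqref{tip}. From~\eqref{mrho} and~\eqref{averaged} we therefore get
\begin{align*}
\int f\,dm_\rho&\ge\frac1{4\pi a}\int\Big[\frac{d_\epsilon^3}3+\frac{d_\epsilon^2}2\,(y-d_\epsilon)\Big]d\omega\\
&\ge\frac1{12\pi a}\int d_\epsilon^3\,d\omega+\frac14\int d_\epsilon^2(\rho-\rho_*)\,d\omega
=\frac{(1-\epsilon)^{7/2}V}{12\pi a}+o(\delta^{7/2}).
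\end{align*}
Combining this with~\eqref{key},~\eqref{thomson} and~\eqref{gradf} gives
\[
\Psi+\delta^4\ge\cD(m-m_\rho)\ge\big((1-\epsilon)^7+o(1)\big)\frac V{24\pi a^2\gamma}.
\]
Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:stab}.
\end{proof}

\section{Conclusions and open problems}

We have obtained the large deviation principle for the eigenvalues of the complex isotropic Brownian motion started from the identity, at any fixed time and for $-1<\tau<1$. The whole departure from a Coulomb gas is carried by a functional of the angles. It is the backward Hopf--Lax transform of the large-$N$ unitary heat kernel. In the language of~\cite{IS}, the probability that a periodically driven system is stable is $\exp(-N^2\Psi(\mu)+o(N^2))$, and $\Psi$ vanishes at $\mu_c$ with exponent $7/2$. For $\mu\ge\mu_c$, our result says only that this probability is $e^{-o(N^2)}$.

Several questions remain. Over real fields we expect the same principle with half the rate function, for measures invariant under complex conjugation, but we have not proved this. The gradient case $\tau=1$ is excluded because $b=0$ removes the smoothing behind Lemma~\ref{lem:reg}. It would also be interesting to compute $\Psi$ far from threshold. Since $J$ involves a minimum over lifts, further transitions could occur there when the optimal lift jumps. Finally, as $t$ grows the boundary of the spectrum flattens, and one may ask how the exponent $7/2$ crosses over to the value $3$ of a rotation-invariant gas.

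\appendix

\section{Isotropy and the joint density}

Here we prove Proposition~\ref{prop:density}. We compare the Schur and QR decompositions, as is done for bi-unitarily invariant ensembles in~\cite{KK}. Only invariance under conjugation is needed. Let $r_j=(N+1)/2-j$.

Write $\Pi=QR$, with $Q$ unitary and $R$ upper triangular with diagonal entries $e^{y_j}>0$. By isotropy, the It\^o integral $Z'=\int Q^*dZ\,Q$ has the same law as $Z$. With $d\Gamma=Q^*\circ dQ$, equation~\eqref{model} becomes
\[
d\Gamma+dR\circ R^{-1}=dZ'+\tfrac12(dZ'\,d\Gamma-d\Gamma\,dZ').
\]
The martingale part of $\Gamma$ is thus the anti-Hermitian matrix that agrees with $Z'$ below the diagonal and has diagonal entries $i\Im Z'_{jj}$.

We have $|dZ'_{jk}|^2=dt/N$ and $dZ'_{jk}dZ'_{kj}=\tau\,dt/N$. So the correction term is real and diagonal. In its $j$th entry, each $k>j$ contributes $(1+\tau)dt/2N$ and each $k<j$ contributes the opposite amount.

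It follows that $y$ and $Q$ are independent at time $t$, and that $y$ has density $g_\alpha(y-2\alpha r)$. Moreover, $Q$ is the time-one value of the diffusion with generator $(t\Delta_\perp+b\Delta_T)/2N$. Its density at $\operatorname{diag}(e^{i\theta_j})$ is $\Phi(\theta)$.

Let $f$ be the density of $\Pi(t)$ with respect to the Haar measure of $\mathrm{GL}(N,\mathbb C)$. It is invariant under unitary conjugation. Since the generator is elliptic, $f$ is smooth and obeys Gaussian bounds~\cite{Robinson}, so it decays faster than any power of $\|g\|+\|g^{-1}\|$. Hence $\int f(Qe^yn)\,dn$, taken over unit upper triangular matrices $n$, is continuous in $(Q,y)$.

The standard Jacobians~\cite{Forrester} give, up to constant factors, the densities
\[
e^{4r\cdot y}\int f(Qe^yn)\,dn\quad\text{for }(Q,y),\qquad
\prod_{i<j}|1-e^{w_j-w_i}|^2\,e^{4r\cdot x}\int f(e^wn)\,dn\quad\text{for }w .
\]
By continuity we may evaluate the first at $Q=\operatorname{diag}(e^{i\theta_j})$ and $y=x$. The density of $w$ is then proportional to
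\[
\prod_{i<j}|1-e^{w_j-w_i}|^2\,g_\alpha(x-2\alpha r)\,\Phi(\theta).
\]
As $2r\cdot x=\sum_{i<j}(x_i-x_j)$, this is proportional to $p_N^0\Phi$.

To check the normalisation, expand $\prod_{i<j}2\sinh\frac{w_i-w_j}2=\sum_{\sigma\in S_N}\operatorname{sgn}(\sigma)e^{\sigma r\cdot w}$ and integrate over $x$. We have $|\sigma r+\sigma'r|^2=4|r|^2-|\sigma r-\sigma'r|^2$ and $2\alpha|r|^2=a(N^2-1)/6$. Therefore
\[
\int p^0_N\,dx=\frac{(g_\alpha*D^2)(\theta)}{N!\,(2\pi)^N}.
\]
By~\eqref{conv}, $g_\alpha*\Phi$ is the heat kernel of $\mathrm U(N)$ restricted to the diagonal matrices. Weyl's integration formula now gives $\int p^0_N\Phi=1$. \qed

\end{document}
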